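# Adapting with Fewer Samples than Gates: On the Minimax Rate of Circuit Transportability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a target predictor is a circuit of causal mechanisms, the target data needed to learn it depends on the size of the circuit. For unknown structure, Jalaldoust and Bareinboim bound this cost by $O(\sqrt{T_*^3\log T_*/n})$, where $T_*$ is the number of target positions and $n$ the number of target samples. Standard aggregation lowers it to $O(L\log T_*/n)$ for $L$ gates of bounded fan-in. We show that this is still not the right rate. Fix the vocabulary, the fan-in and a local positivity constant, and suppose that intermediate positions are observed. We give a polynomial-time gradient method with excess risk $O(\sqrt L\log T_*/n)$. When there are at least $L$ inputs, we prove that this is optimal up to a constant, even for a learner that knows every module exactly. The boundary between fast and slow adaptation thus moves from $n^{1/3}$ gates to $(n/\log n)^2$ gates. We also show that a known diagram removes the circuit size from the target term, and that linear dependence on $L$ returns if either intermediate observations or positivity is dropped.

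## 1 Introduction

Source data helps in a target domain only when the two domains have something in common. Statistical theories of adaptation express this through a shared representation or a small divergence (Baxter, 2000; Ben-David et al., 2010). Transportability expresses it through shared causal mechanisms (Pearl and Bareinboim, 2011).

Jalaldoust and Bareinboim (2025), henceforth JB, extend transportability to compositions. Their target is a circuit with $M$ inputs and $L=T_*-M$ gates of fan-in $c$, over a vocabulary of size $q$. A set $\mathcal I$ of gates reuses source mechanisms. With $N$ source samples, $n$ target samples, positivity constant $\epsilon$ and known structure, their circuit-TR algorithm has excess risk

$$
O\Big(\frac{|\mathcal I|\,q^{c+1}}{\epsilon^2N}+\frac{(L-|\mathcal I|)\,q^{c+1}}{\epsilon n}\Big) \tag{1}
$$

(their Theorem 2.7). When the structure is unknown, their exponential-time circuit-AD algorithm pays an additional

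$$
O\Big(\sqrt{T_*^3\log T_*/n}\Big) \tag{2}
$$

(their Theorem 3.2). From this they place the boundary between fast and slow adaptation at $L\approx n^{1/3}$.

Existing tools already improve (2). Aggregating a finite class $\mathcal H$ costs only $\log|\mathcal H|/n$ (Barron, 1987; Yang, 2000), and Kostin et al. (2026) use such rates for causal adaptation in linear regression. For circuits of bounded fan-in, aggregation gives $L\log T_*/n$. Linear dependence on size also appears in learning a Bayesian network (Canonne et al., 2017). It appears again in the general reduction of Doron-Arad, Mehalel and Mossel (2026) from stochastic chain-of-thought learning to one-step learning, which they show to be tight.

Applied to circuits, all of these bounds need at least one sample per gate. But the task is to predict one label, and the label of a noisy circuit cannot be sensitive to every gate at once. We determine how much this saves.

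1. **Known structure** (Section 2). The target term of (1) can be replaced by $O(\log(1/\epsilon)/(\epsilon n))$, once $n$ exceeds a logarithmic threshold.
2. **Unknown structure** (Section 3). One algorithm, polynomial-time for fixed fan-in, improves every term of (1) and (2). For fixed $q,c,\epsilon$, its excess risk is $O(\sqrt L\log T_*/n)$. It needs neither faithfulness nor any separation between modules.
3. **Matching lower bounds** (Section 4). This rate is minimax, including the logarithm. Without intermediate observations, or without positivity, the rate is linear in $L$ up to a logarithm.

**Preliminaries.** Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants. All variables take values in a vocabulary $\mathcal V$ of size $q\ge2$. As in JB, both domains are recursive structural causal models (SCMs) with a known order and no unobserved confounding. The source has $T$ positions.

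**Definition 1.1 (Target circuit).** The target has positions $V_1,\dots,V_{T_*}$, input $X=V_{1:M}$ with $M\geq 1$, and label $Y=V_{T_*}$. The inputs may be dependent. Each *gate* $i\in\{M+1,\dots,T_*\}$ is drawn from a kernel $K_i(\cdot\mid v_{<i})$ that depends on at most $c$ earlier positions, its parents. We take $c\ge1$. A gate is *transportable* if its table equals the table of some source position, for some ordering of the parents. $\square$

The learner receives $N$ independent source rows and $n\ge3$ independent target rows. As in JB's algorithms, a target row is a full *trace* $V_{1:T_*}$.

For kernels $Q=(Q_i)_i$, let $\mu[Q](y\mid x)$ be the law of the label when the gates are run with $Q$. The optimal predictor is $\mu_*=\mu[K]$, and the excess log-loss of a predictor $\mu$ is

$$
\mathcal E(\mu)=R_{P^\star}(\mu)-R_{P^\star}(\mu_*)=\mathbb E_X\,\mathrm{KL}\big(\mu_*(\cdot\mid X)\,\|\,\mu(\cdot\mid X)\big).
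$$

We bound its expectation. Markov's inequality gives the same rates at any fixed confidence.

**Definition 1.2 (Local positivity).** A domain is *locally $\epsilon$-positive* if every assignment to at most $2c+1$ positions has probability at least $\epsilon$. $\square$

We assume this of both domains, with $\epsilon$ known. JB assume that every *complete* assignment has probability above $\epsilon$. That implies local positivity with the same constant, but it forces $\epsilon<q^{-T_*}$. The local constant need not shrink with the circuit. If each position takes each value with conditional probability at least $\alpha$ given its past, then $\epsilon=\alpha^{2c+1}$ is valid. This covers the noisy operators in JB's simulations.

We use two standard estimators. An *add-one table* estimates a conditional law from counts increased by one. The *progressive mixture* of a list of predictors, given a prior and $m$ observations, averages the $m+1$ Bayesian predictive distributions formed after $0,1,\dots,m$ observations.

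## 2 Circuit Transportability at a Size-Free Rate

Bound (1) adds up the errors of the gates. The following example suggests that this is wasteful.

**Example 2.1 (Replaying a circuit).** Suppose we hold $b$ independent outputs of every gate for every value of its parents. Given any input $x$, we can run the circuit $b$ times, using the $s$-th stored output of each table row in run $s$. This produces $b$ independent draws from $\mu_*(\cdot\mid x)$, however many gates there are. $\square$

Given both diagrams and a matching source position for each gate in $\mathcal I$, define $\mu_{\mathrm{TR}}$ by the following variant of circuit-TR.

- For $i\in\mathcal I$, use the add-one table of the matching source position.
- For $i\notin\mathcal I$, use the target frequencies, with unseen rows set to uniform.
- Compose the tables, raise label probabilities below $\epsilon$ to $\epsilon$, and renormalize.

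**Theorem 2.2 (Size-free transport).** *If $\epsilon n\ge8\log(L/\epsilon)$, then*

$$
\mathbb E\,\mathcal E(\mu_{\mathrm{TR}})\le C\log(1/\epsilon)\Big(\frac{|\mathcal I|}{\epsilon N}+\frac1{\epsilon n}\Big).
$$

Appendix A contains the proofs. With a known diagram, untransportable gates do not accumulate a cost. The proof relies on the target tables being unbiased, a property that is lost when the parents must be selected from data.

## 3 Few-shot Learning at a Square-Root Rate

**Example 3.1 (Weak edges).** Let $W_1,\dots,W_B\in\{\pm1\}$ have conditional means $\beta X_{J_1},\dots,\beta X_{J_B}$, where the parents $J_i$ are unknown, and let $Y$ be their majority. If $\beta\approx n^{-1/2}$, no single parent can be identified. Yet a majority amplifies a small common bias by about $\sqrt B$. Errors that are harmless at each gate can therefore matter for the label. $\square$

We first confine each gate to a list of kernels close to the truth. We then tune soft weights on these lists using the error *at the label*.

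The tuning step uses the following notation. For current kernels $\bar Q$, let $u_i(v_{1:i})\in\mathbb R^q$ be the law of the label when the prefix $v_{1:i}$ is continued with $\bar Q$. Given a trace $V$ and a kernel $Q$ for gate $i$, write

$$
Qu_i=\sum_aQ(a\mid V_{<i})\,u_i(V_{<i},a).
$$

Let $e_Y$ be the indicator vector of $Y$.

> **Algorithm 1: Tuning**
>
> **Require:** finite lists $\mathcal Q_i$ of kernels, a step size $\eta$, and $m$ traces.
>
> 1. Start with uniform weights $w_i$ on each $\mathcal Q_i$.
> 2. For each trace in turn, set $\bar Q_i=\sum_Qw_i(Q)Q$ for all $i$, and compute
> $$g_i(Q)=\langle Qu_i-\bar Q_iu_i,\ e_Y-\bar Q_iu_i\rangle .$$
> Then update $w_i(Q)\propto w_i(Q)e^{\eta g_i(Q)}$.
> 3. **Return** the average $\nu$ of the $m$ predictors $\mu[\bar Q]$.

Each gate takes an exponentiated-gradient step on the squared error of the label forecast made from the observed prefix. The risk is not convex in the weights, but the method has a global guarantee.

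**Proposition 3.2 (Tuning rate).** *Suppose that for every gate $i$ we have $\log|\mathcal Q_i|\le\Lambda$, $K_i\in\operatorname{conv}\mathcal Q_i$, and $|Q-K_i|\le rK_i$ pointwise for all $Q\in\mathcal Q_i$. With $\eta=\frac1{4r}\sqrt{L\Lambda/m}$,*

$$
\mathbb E\,\|\nu(\cdot\mid X)-\mu_*(\cdot\mid X)\|^2\le32\,r\sqrt{L\Lambda/m}.
$$

Screening achieves $r\approx\sqrt{\Lambda/m}$, which turns this bound into $\sqrt L\,\Lambda/m$. For the full procedure, put

$$
m=\lfloor n/3\rfloor,\qquad \ell=(2c+1)\log(qT_*),\qquad \Lambda=\ell/\epsilon,\qquad t_k=3\sqrt{k\Lambda/m}.
$$

A *candidate set* for gate $i$ is a set of at most $c$ earlier positions.

> **Algorithm 2: Circuit-EG**
>
> **Require:** source and target data, $c$, and $\epsilon$.
>
> 1. **Split.** Take disjoint sets $D_1,D_2,D_3$ of $m$ traces each. Let $\hat P$ be the empirical law of $D_1$.
> 2. **Transport.** For each gate $i$, list the add-one tables of $V_i$ given each candidate set, fitted on $D_1$. Also list the add-one table of each source position given each set of at most $c$ earlier source positions, wired to distinct positions before $i$ in every way. Let $\hat K_i$ be the progressive mixture of this list on $D_2$, with uniform prior. Set $\nu_0=\mu[\hat K]$.
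> 3. **Screen and tune.** For each $k\ge1$ with $t=t_k\le1/100$:
>    - At gate $i$, keep a candidate set $A$ if, for all candidate sets $A'$ and all $v$,
>    $$\big|\log\hat P(v_i\mid v_A)-\log\hat P(v_i\mid v_{A\cup A'})\big|\le6t .$$
>    - For each kept $A$ and each $s:\mathcal V^A\times\mathcal V\to\{\pm1\}$, put in $\mathcal Q_i$ the kernel
>    $$Q_{A,s}(a\mid v)=\hat P(a\mid v_A)\Big(1+4t\Big[s(v_A,a)-\sum_b\hat P(b\mid v_A)s(v_A,b)\Big]\Big).$$
>    - Obtain $\nu_k$ from Algorithm 1 on $D_2$, with $\eta=\sqrt{L/k}/240$. If a required count is zero or a list is empty, let $\nu_k$ be uniform.
> 4. **Return** the progressive mixture $\mu_{\mathrm{EG}}$ on $D_3$ of the uniform predictor, $\nu_0$, and the $\nu_k$, with prior weights proportional to $\frac14$, $\frac14$ and $2^{-k-1}$.

**Theorem 3.3 (Adaptation rate).** *For every set $\mathcal I$ of transportable gates,*

$$
\mathbb E\,\mathcal E(\mu_{\mathrm{EG}})\le C\min\left\{\frac{c\sqrt L\,\log(qT_*)}{\epsilon^2\,n},\ \ \frac{|\mathcal I|}{\epsilon N}+\frac{(L-|\mathcal I|)q^{c+1}+cL\log(T+T_*)}{n}\right\}. \tag{3}
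$$

*A randomized implementation satisfies the same bound with a number of real-arithmetic operations polynomial in $n$, $N$ and $(q(T+T_*))^c$.*

The algorithm is given neither $\mathcal I$ nor either diagram. If $c$ is unknown, one can pass the predictors for all $c\le T_*$ to step 4. This adds $O(\log T_*/n)$ to the risk and gives up the polynomial running time.

The first entry of (3) is the main result. The second follows from standard aggregation, and it ensures that nothing is lost when $\epsilon$ is small. Its first two terms improve those of (1). In JB's regime $T\asymp T_*$, its last term is $O(T_*^2\log T_*/n)$ for any fan-in, which improves (2) whenever (2) is below one.

**Example 3.4 (GCD revisited).** JB compose GCD from $O(q)$ maximum, minimum and subtraction gates. They classify this case as slow, because (2) needs about $q^3$ samples, as many as a target-only table. With ample source data, the second entry of (3) needs only $O(q\log q)$. $\square$

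## 4 Where Fast Adaptation Ends

Example 3.1 can be turned into a hard instance. Two ingredients are needed: a majority-like circuit made of linearly many *noisy* gates, and an input law that forces the full logarithm.

**Theorem 4.1 (Lower bound).** *There are absolute constants $L_0,c_0,\alpha>0$ with the following property. Let $q,c\ge2$, $M\ge L\ge L_0$ and $n\ge1$. There is a source SCM with $25$ positions and a family of targets in which every gate is transportable, all locally $(\alpha/q)^{2c+1}$-positive. For every learner $\hat\mu$, some target in the family gives*

$$
\Pr\left[\mathcal E(\hat\mu)\ge c_0\min\Big\{1,\frac{\sqrt L\log T_*}{n}\Big\}\right]\ge\frac12 .
$$

*This holds even if the learner is told the source SCM and the law of $X$.*

Combining Theorems 3.3 and 4.1 with the bound $\log q$ for the uniform predictor gives the exact order.

**Corollary 4.2 (Minimax rate and threshold).** *Fix $q,c\ge2$ and $0<\epsilon\le(\alpha/q)^{2c+1}$. For $M\ge L\ge L_0$, $T\ge25$ and all $N,n$,*

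$$
\inf_{\hat\mu}\ \sup_{\text{source, target}}\ \mathbb E\,\mathcal E(\hat\mu)=\Theta\left(\min\Big\{1,\frac{\sqrt L\log T_*}{n}\Big\}\right).
$$

*The same holds if all gates are required to be transportable. If also $M\le L^{O(1)}$, the minimax risk tends to zero exactly when $L=o(n^2/\log^2n)$.*

Both traces and positivity are needed for the square root.

**Proposition 4.3 (Linear rates).** *Let $q=c=2$ and $M\ge L\ge L_0$, and let every gate be transportable.*

*(a) If target rows contain only $(X,Y)$, expected excess risk $O\big(L/(\epsilon N)+L\log(T+T_*)/n\big)$ is achievable. The minimax risk is $\Omega(\min\{1,L\log L/n\})$, even with a known source and $\epsilon=\alpha^5$.*

*(b) If traces are observed but $\epsilon>0$ may be arbitrarily small, the minimax risk is $\Omega(\min\{1,L\log T_*/n\})$, even with a known source.*

Part (b) shows that the last term in the second entry of (3) is also sharp, for fixed fan-in and $T\le T_*^{O(1)}$.

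## 5 Conclusions

The cost of circuit size depends on what the learner sees. For noisy circuits with $M=L$, a fixed source size and ample source data, constant accuracy takes:

- $O(\log L)$ traces when the diagram is known;
- $\Theta(\sqrt L\log L)$ traces when it is unknown;
- $\Theta(L\log L)$ samples when only labels are observed and all gates transport.

In the second case, gradient updates on soft assignments attain the optimal rate, so no search over whole circuits is needed.

## A Proofs

Local positivity has three consequences that we use throughout.

- Every entry of $K_i$, and hence of $\mu_*$, is at least $\epsilon$.
- For a position with at most $c$ parents, every parent configuration has probability at least $q\epsilon$.
- A set of at most $2c+1$ positions has at most $1/\epsilon$ assignments. In particular, $q\le1/\epsilon$.

We also need three standard facts.

*Chain rule.* The chain rule for KL and data processing give

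$$
\mathcal E(\mu[Q])\le\sum_i\mathbb E_{P^\star}\,\mathrm{KL}\big(K_i(\cdot\mid V_{<i})\,\|\,Q_i(\cdot\mid V_{<i})\big). \tag{4}
$$

*Progressive mixtures* (Barron, 1987; Yang, 2000). For fixed conditional laws $\nu_j$, a prior $\pi$ and $m$ independent observations, the progressive mixture $\hat\nu$ satisfies

$$
\mathbb E\,\mathcal E(\hat\nu)\le\min_j\Big\{\mathcal E(\nu_j)+\frac{\log(1/\pi_j)}{m+1}\Big\}. \tag{5}
$$

Indeed, on $m+1$ observations the predictive probabilities multiply to the mixture likelihood, which is at least $\pi_j$ times the likelihood of $\nu_j$. Take expected logarithms and use convexity of KL. The same bound applies to predicting $V_i$ from $V_{<i}$.

*Add-one estimates.* We have $\mathbb E[1/(1+\mathrm{Bin}(R,p))]\le1/((R+1)p)$. By Jensen's inequality, the add-one estimate $\hat p$ from $R$ draws of a law $p$ on $\mathcal V$ therefore satisfies

$$
\mathbb E\log\frac{p(a)}{\hat p(a)}\le\log\frac{R+q}{R+1}\le\frac q{R+1}\qquad\text{for every }a. \tag{6}
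$$

Now apply the binomial inequality to the number of visits to a table row. With $m$ observations, a row of probability $\rho$ has expected KL error at most $q/(m\rho)$. So for add-one tables with the correct parents, the expected $i$-th term of (4) is at most

$$
\frac{q^{c+1}}m\ \text{ for a target table},\qquad\frac1{\epsilon N}\ \text{ for a matching source table}. \tag{7}
$$

### A.1 Proof of Theorem 2.2

Write $H^2(\mu,\nu)=\mathbb E_X\sum_y\big(\sqrt{\mu(y\mid X)}-\sqrt{\nu(y\mid X)}\big)^2\le2$.

Let $K_i'$ be the fitted source table for $i\in\mathcal I$, and $K_i'=K_i$ otherwise. Put $\mu'=\mu[K']$. Since $H^2$ is at most KL, (4) and (7) give $\mathbb EH^2(\mu_*,\mu')\le|\mathcal I|/(\epsilon N)$. We next bound the target contribution conditionally on the source data.

Let $b=\lceil q\epsilon n/2\rceil$. Define $Q_i$ as the table used by the estimator, except that a target row visited fewer than $b$ times is replaced by the true row. By the Chernoff bound, the probability of any replacement is at most

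$$
(L/\epsilon)e^{-q\epsilon n/8}\le e^{-\epsilon n/8}\le8/(\epsilon n).
$$

Let $\mathcal F_i$ be generated by the first $i$ columns of the target data. In each empirical row of $Q_i$, choose $b$ of its observations in random order without replacement. In each other row, draw $b$ fresh values from $K'_i$. Let $F_{i,s}$ be the deterministic table formed by the $s$-th values, and set $\tilde Q_i=b^{-1}\sum_sF_{i,s}$.

Then $\mathbb E[\tilde Q_i\mid\mathcal F_i]=Q_i$. Given $\mathcal F_{i-1}$, all the chosen values are independent draws from their rows of $K_i'$. Hence $\tilde Q_i$ is independent of $\mathcal F_{i-1}$.

Fix $x,y$. The map $Q\mapsto\mu[Q](y\mid x)$ is linear in each table, so

$$
\Phi(Q)=\big(\mu[Q](y\mid x)-\mu'(y\mid x)\big)^2
$$

is convex in each table. Apply Jensen's inequality at the last gate, then at the preceding gate, and so on. Each step replaces $Q_i$ by an independent copy of $\tilde Q_i$. This gives $\mathbb E\Phi(Q)\le\mathbb E\Phi(\tilde Q)$, where now all the $F_{i,s}$ are independent.

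By multilinearity, $\mu[\tilde Q](y\mid x)$ is the average, over shifts $(s_i)\in\mathbb Z_b^L$, of

$$
\frac1b\sum_{s\in\mathbb Z_b}\mu\big[(F_{i,s+s_i})_i\big](y\mid x).
$$

For each shift this variable has the law of $\mathrm{Bin}(b,\mu'(y\mid x))/b$. Thus $\mathbb E\Phi(Q)\le\mu'(y\mid x)/b$. Since $(\sqrt z-\sqrt{z'})^2\le(z-z')^2/z'$, we obtain

$$
\mathbb EH^2(\mu',\mu[Q])\le q/b\le2/(\epsilon n).
$$

By the triangle inequality, the unclipped estimator has expected squared Hellinger error $O(|\mathcal I|/(\epsilon N)+1/(\epsilon n))$.

Raising entries to $\epsilon$ does not increase this error, because $\mu_*\ge\epsilon$. Normalizing the vector of square roots at most doubles its distance from the unit vector $\sqrt{\mu_*}$. Afterwards $\mu_{\mathrm{TR}}\ge\epsilon/(1+q\epsilon)\ge\epsilon/2$. Conclude with the inequality of Birgé and Massart (1998),

$$
\mathrm{KL}(p\|p')\le\big(2+\log\max(p/p')\big)\sum(\sqrt p-\sqrt{p'})^2. \qquad\square
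$$

### A.2 Proof of Proposition 3.2

**One round.** Condition on the earlier rounds, so that $\bar Q$ is fixed and $V$ is a fresh trace. Put $U_i=u_i(V_{1:i})$. Then $U_M=\mu[\bar Q](\cdot\mid X)$, $U_{T_*}=e_Y$ and $U_{i-1}=\bar Q_iu_i$. Decompose

$$
U_i-U_{i-1}=d_i+\xi_i,\qquad d_i=K_iu_i-\bar Q_iu_i,\qquad\xi_i=U_i-K_iu_i.
$$

Here $d_i$ is a function of $V_{<i}$, and $\mathbb E[\xi_i\mid V_{<i}]=0$. Let $S=\sum_id_i$. Telescoping gives $\mathbb E[S\mid X]=\mu_*(\cdot\mid X)-\mu[\bar Q](\cdot\mid X)$, so

$$
\mathbb E\|\mu_*(\cdot\mid X)-\mu[\bar Q](\cdot\mid X)\|^2\le\mathbb E\|S\|^2. \tag{8}
$$

The gain of the true kernel is

$$
g_i(K_i)=\langle d_i,e_Y-U_{i-1}\rangle=\sum_{j\ge i}\langle d_i,d_j+\xi_j\rangle.
$$

For $j\ge i$, the term $\langle d_i,\xi_j\rangle$ has mean zero. This yields the key identity

$$
\mathbb E\sum_ig_i(K_i)=\mathbb E\sum_{i\le j}\langle d_i,d_j\rangle=\tfrac12\mathbb E\|S\|^2+\tfrac12\sum_i\mathbb E\|d_i\|^2. \tag{9}
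$$

Next we bound the size of the gains. Let $\sigma_i^2=\mathbb E[\|\xi_i\|^2\mid V_{<i}]$. The $\xi_i$ are orthogonal in $L^2$ and sum to $e_Y-U_M-S$. Two probability vectors are at distance at most $\sqrt2$, so

$$
\sum_i\mathbb E\sigma_i^2\le4+2\,\mathbb E\|S\|^2 .
$$

For $Q\in\mathcal Q_i$, the signed measure $Q-\bar Q_i$ has total mass zero and satisfies $|Q-\bar Q_i|\le2rK_i$. Hence

$$
\|Qu_i-\bar Q_iu_i\|\le2r\sum_aK_i(a\mid V_{<i})\,\|u_i(V_{<i},a)-K_iu_i\|\le2r\sigma_i .
$$

With $G_i=\max_{Q\in\mathcal Q_i}|g_i(Q)|$, we get $G_i^2\le8r^2\sigma_i^2$. Therefore

$$
\sum_i\mathbb EG_i^2\le8r^2\big(4+2\,\mathbb E\|S\|^2\big). \tag{10}
$$

**All rounds.** Index the rounds by $\tau$. The function $g_i^\tau$ is affine and vanishes at $\bar Q_i^\tau$, so its mean under $w_i^\tau$ is zero. Hoeffding's lemma gives

$$
\sum_Qw_i^\tau(Q)e^{\eta g_i^\tau(Q)}\le e^{\eta^2(G_i^\tau)^2/2}.
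$$

The product over $\tau$ of the left sides equals $|\mathcal Q_i|^{-1}\sum_Q\exp(\eta\sum_\tau g_i^\tau(Q))$. So for every $Q\in\mathcal Q_i$,

$$
\sum_\tau g_i^\tau(Q)\le\frac\Lambda\eta+\frac\eta2\sum_\tau(G_i^\tau)^2. \tag{11}
$$

Since the gains are affine, (11) also holds for $Q=K_i$.

Put $Z=\sum_\tau\mathbb E\|S^\tau\|^2$. Sum (11) over the gates and apply (9) and (10):

$$
\tfrac12Z\le\frac{L\Lambda}\eta+16\eta r^2m+8\eta r^2Z .
$$

If $\eta r^2>1/32$, the claimed bound exceeds $4$ and is trivial. Otherwise,

$$
Z\le4L\Lambda/\eta+64\eta r^2m=32r\sqrt{L\Lambda m}.
$$

Divide by $m$, and use (8) and convexity of the squared norm. $\square$

### A.3 Proof of Theorem 3.3

**The second entry.** Each list in step 2 has at most $(T+T_*)^{2c+1}$ members. It contains the target table with the true parents. For $i\in\mathcal I$, it also contains the correctly wired source table. Apply (5) at each gate, conditionally on $D_1$ and the source data. With (4) and (7),

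$$
\mathbb E\,\mathcal E(\nu_0)\le\frac{|\mathcal I|}{\epsilon N}+\frac{(L-|\mathcal I|)q^{c+1}+L(2c+1)\log(T+T_*)}m .
$$

Step 4 adds at most $(\log4)/m$, and $m\ge n/5$.

**Screening.** Let $\bar k$ be the number of indices used in step 3. For $1\le k\le\bar k$, let $\Omega_k$ be the event that $|\hat P/P^\star-1|\le t_k$ on every assignment to at most $2c+1$ positions. There are at most $e^\ell$ nonempty such assignments. The multiplicative Chernoff bound gives

$$
\Pr(\Omega_k^c)\le2e^{\ell}e^{-m\epsilon t_k^2/3}=2e^{\ell-3k\ell}\le e^{-k}.
$$

Work on $\Omega_k$, with $t=t_k\le1/100$. For every set $A$ of at most $2c$ positions before $i$,

$$
\Big|\log\frac{\hat P(v_i\mid v_A)}{P^\star(v_i\mid v_A)}\Big|\le\log\frac{1+t}{1-t}\le3t .
$$

Moreover, $P^\star(v_i\mid v_A)=K_i(v_i\mid v_{<i})$ whenever $A$ contains the true parent set $A_i$. We now check the hypotheses of Proposition 3.2.

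- *Radius.* If $A$ is kept, the test with $A'=A_i$ gives $|\log(\hat P(\cdot\mid v_A)/K_i)|\le9t$. Each $Q_{A,s}$ has rows summing to one, and its ratio to $K_i$ lies in $[e^{-9t}(1-8t),\,e^{9t}(1+8t)]\subseteq[1-20t,\,1+20t]$. So $r=20t$ is valid.
- *Convex hull.* The set $A_i$ is kept, since both logarithms in its test are within $3t$ of $\log K_i$. Put $s=(K_i/\hat P(\cdot\mid v_{A_i})-1)/(4t)$. Its entries lie in $[-1,1]$, because $e^{3t}-1\le4t$, and its rows have $\hat P$-mean zero. Thus $Q_{A_i,s}=K_i$. As $Q_{A_i,s}$ is affine in $s$, we have $K_i\in\operatorname{conv}\mathcal Q_i$.
- *Size.* There are at most $e^\ell$ candidate sets, each with at most $2^{1/\epsilon}$ sign tables. So $\log|\mathcal Q_i|\le\ell+1/\epsilon\le\Lambda$.

With $r=20t_k$, the step size in Proposition 3.2 is $\sqrt{L/k}/240$, as in the algorithm. The expected squared error of $\nu_k$ is therefore at most $1920\sqrt{kL}\,\Lambda/m$.

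All kernels listed for the last gate are at least $(1-r)\epsilon\ge0.8\epsilon$, so $\nu_k\ge0.8\epsilon$. Bounding KL by $\chi^2$ gives, on $\Omega_k$,

$$
\mathbb E[\mathcal E(\nu_k)\mid D_1]\le2400\,\frac{\sqrt{kL}\,\ell}{\epsilon^2m}. \tag{12}
$$

**The first entry.** Let $k^*$ be the least $k\le\bar k$ for which $\Omega_k$ holds. It depends only on $D_1$, and

$$
\mathbb E\big[k^*\,\mathbf 1\{k^*\text{ exists}\}\big]\le\sum_{k\ge0}e^{-k}<2.
$$

It fails to exist with probability at most $e^{-\bar k}\le1/(\bar k+1)\le9\cdot10^4\Lambda/m$. This includes the case $\bar k=0$.

Apply (5) in step 4. Compare with $\nu_{k^*}$ if $k^*$ exists, and otherwise with the uniform predictor, whose excess risk is at most $\log q\le1/\epsilon$. With (12), this gives $\mathbb E\,\mathcal E(\mu_{\mathrm{EG}})\le C\sqrt L\,\ell/(\epsilon^2m)$.

**Running time.** Fitting tables, screening and the mixtures in step 2 take polynomially many operations. Three points remain.

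*Weights.* For fixed $A$, the cumulative gain is an affine function of the sign table, say $h_0+\sum_zh_zs_z$. The total weight of $A$ is then proportional to $e^{\eta h_0}\prod_z2\cosh(\eta h_z)$. The conditional mean of $s_z$ is $\tanh(\eta h_z)$. These quantities determine $\bar Q_i$ without listing the sign tables.

*Gains.* Replace each $u_i(V_{<i},a)$ by the empirical law of $R=qL^3n^2$ fresh continuations. Let $\delta_i$ be the largest Euclidean error over $a$, so that $\mathbb E\delta_i\le\sqrt{q/R}$. The estimated gains $\tilde g_i$ are affine and vanish at $\bar Q_i$, so they satisfy (11).

Also $|\tilde g_i-g_i|\le5\delta_i$. Both gains are bounded by $2$ in absolute value, so $|\tilde g_i^2-g_i^2|\le20\delta_i$. The expected sum of (11) over the gates thus acquires an extra term of at most $mL(5+10\eta)\sqrt{q/R}$. Since $\eta\le\sqrt L$, this adds $O(1/n)$ to the squared error and $O(1/(\epsilon n))$ to (12).

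*Predictions.* Each predictor entering step 4 can be sampled in polynomial time. Replace it by the add-one estimate from $R$ runs, driven by independent random numbers that are stored and reused for every $x$. By (6), its expected excess risk rises by at most $q/R\le1/n$. Given the stored numbers it is a fixed predictor, so (5) still applies. $\square$

### A.4 Proof of Theorem 4.1

An *$\alpha$-noisy gate* computes a Boolean function of at most two arguments and flips its output independently with probability $\alpha$. A circuit computes a function *reliably* if it is correct with probability at least $0.9$ on every input.

**Fact A.1** (von Neumann, 1956; Dobrushin and Ortyukov, 1977; Pippenger, 1985, 1989). *There is an absolute $\alpha\in(0,1/4]$ such that:*

*(i) a function with a Boolean circuit of size $s$ is computed reliably by $O(s\log(2s))$ $\alpha$-noisy gates;*

*(ii) every Boolean function of $d$ variables is computed reliably by $O(2^d/d)$ such gates.*

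We also use the Varshamov–Gilbert bound: $\{\pm1\}^D$ contains at least $e^{D/8}$ points at pairwise Hamming distance at least $D/4$.

Applying Fact A.1 directly to majority would lose a logarithm. The next lemma avoids this loss.

**Lemma A.2 (A linear-size noisy amplifier).** *For every power of two $B$, there is a circuit of $O(B)$ $\alpha$-noisy gates whose output $Y\in\{\pm1\}$ satisfies $\mathbb E[Y\sum_iW_i]\ge\sqrt B/3$ when its inputs $W_1,\dots,W_B$ are independent fair signs.*

*Proof.* Place the $W_i$ at the leaves of a complete binary tree. A node of height $h\ge1$ stores an integer in $[-2^h,2^h]$ using $h+2$ bits. Each bit is carried by a bundle of $r_h$ wires, with $r_h$ odd. The *value* of the node is obtained by taking the majority of each bundle and truncating the resulting integer to this range.

Each wire is the output of its own reliable circuit. That circuit reads the wires of the two children and computes the relevant bit of the sum of their values.

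Let $e$ be the value of the node minus the sum of its children's values. Given the children's wires, the wires of a bundle are independent. Hoeffding's inequality gives

$$
\mathbb Ee^2\le4^{h+1}(h+2)\exp(-0.32r_h),
$$

which is at most $10^{-4}$ for a suitable $r_h=O(h)$. By Fact A.1(i), a node uses $\mathrm{poly}(h)$ gates. The whole tree uses $\sum_hB2^{-h}\mathrm{poly}(h)=O(B)$.

Let $s_h$ be the standard deviation of a node's value minus the sum of the leaves below it. Sibling subtrees are independent, so $s_h\le\sqrt2\,s_{h-1}+0.01$, with $s_0=0$. At the root this is at most $0.025\sqrt B$.

Let $Z$ be the root value minus its mean, and let $\Sigma=\sum_iW_i$. Then $\mathbb E|Z-\Sigma|\le0.025\sqrt B$. Let $Y$ reliably compute $\operatorname{sign}Z$ from the root's wires, using $\mathrm{polylog}(B)$ further gates.

We have $\Sigma\operatorname{sign}Z\ge|\Sigma|-2|Z-\Sigma|$. By Hölder's inequality, $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt{B/3}$. Therefore

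$$
\mathbb E[Y\Sigma]\ge0.8\,\mathbb E|\Sigma|-0.05\sqrt B\ge\sqrt B/3. \qquad\square
$$

We first prove the theorem for $\mathcal V=\{\pm1\}$. Let $B$ be the largest power of four such that $B$ gates, together with the amplifier, fit within $L$ gates. Then $B\asymp L$. Set

$$
p=8\sqrt B,\qquad d=\lfloor\log_4(M/p)\rfloor,\qquad\kappa=10^{-6},\qquad\beta^2=\kappa\min\{d/n,\ B^{-1/2}\}.
$$

Since $M\ge L\ge L_0$ with $L_0$ large, we have $d\asymp\log T_*$.

**Step 1: a code.** We construct a list $\mathcal A$ of $p2^d$ words in $\mathbb Z_p^d$, with repetitions allowed. Draw $2^d$ independent uniform words, and include all $p$ translates of each by multiples of $(1,\dots,1)$. In every coordinate, each symbol then occurs exactly $2^d$ times.

Let $\operatorname{agr}(a,a')$ count the coordinates in which two words agree. Distinct translates of one word have no agreements. Translates of different draws have $\mathrm{Bin}(d,1/p)$ agreements. Taking expectations, we can fix $\mathcal A$ so that

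$$
\frac1{|\mathcal A|^2}\sum_{a,a'}2^{\operatorname{agr}(a,a')}\le\frac1p+\Big(1+\frac1p\Big)^d\le e^{2d/p}. \tag{13}
$$

**Step 2: the domains.** Index $p4^d\le M$ inputs by pairs $(a,\sigma)\in\mathcal A\times\{\pm1\}^d$. Let the remaining inputs be independent fair signs. Independently, draw $\lambda$ uniformly from $[d]$, fair signs $(\zeta_b)_{b\in\mathbb Z_p}$, and signs $\xi_{a,\sigma}$ of mean $1/2$. Set

$$
X_{a,\sigma}=\sigma_\lambda\,\zeta_{a_\lambda}\,\xi_{a,\sigma}.
$$

Given all the other inputs, each input takes either value with probability at least $1/4$. Factoring this law in order realizes it without unobserved confounding.

A *weak copy* of a sign $x$ is a random sign of mean $\beta x$. For $J\in[M]^B$, target $J$ contains weak copies $W_i$ of $X_{J_i}$, followed by the amplifier. Unused noisy gates, placed first, bring the number of gates to $L$.

The source consists of two fair signs, one weak copy, and one noisy gate for each of the $22$ Boolean functions of zero, one or two arguments. Every target gate is transportable. In both domains, every conditional probability given the past is at least $\alpha$.

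**Step 3: a prior on targets.** Take $\Theta\subseteq\{\pm1\}^{[d]\times\mathbb Z_p}$ with $\log|\Theta|\ge dp/8$ and pairwise distances at least $dp/4$. For $\theta\in\Theta$, let

$$
S_\theta=\{(a,\sigma):\sigma_l=\theta_{l,a_l}\text{ for all }l\}.
$$

This set contains one input for each $a\in\mathcal A$. Draw $\theta$ uniformly, and then draw $J_1,\dots,J_B$ independently and uniformly from $S_\theta$.

**Step 4: the traces say little about $\theta$.** The inputs $X^{(1)},\dots,X^{(n)}$ are independent of $\theta$. Given the inputs and the weak copies, the rest of the data has a fixed law. Given $\theta$ and the inputs, the $B$ columns $(W_i^{(\tau)})_{\tau\le n}$ are independent. Each has density

$$
\frac1{|S_\theta|}\sum_{j\in S_\theta}\prod_{\tau=1}^n\big(1+\beta w_\tau X_j^{(\tau)}\big)
$$

relative to the uniform law on $\{\pm1\}^n$.

The KL divergence of a column from the uniform law is at most the logarithm of the second moment of this density. Averaging over the inputs with Jensen's inequality bounds the mutual information:

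$$
I(\theta;\text{data})\le B\max_\theta\log\Big(\frac1{|S_\theta|^2}\sum_{j,j'\in S_\theta}\big(1+\beta^2\,\mathbb E[X_jX_{j'}]\big)^n\Big).
$$

Let $j,j'\in S_\theta$ have words $a,a'$. Then $\mathbb E[X_jX_{j'}]$ equals $\operatorname{agr}(a,a')/(4d)$ if $j\ne j'$, and $1$ otherwise. In both cases it lies in $[0,\operatorname{agr}(a,a')/d]$. Since $n\beta^2\le d\log2$, inequality (13) gives

$$
I(\theta;\text{data})\le2Bd/p=dp/32\le\tfrac14\log|\Theta|.
$$

By Fano's inequality, for large $L_0$ every estimator of $\theta$ errs with probability at least $2/3$.

**Step 5: the label law is nearly determined by $\theta$.** Let $\Gamma$ be the multilinear extension of $w\mapsto\mathbb E[Y\mid W=w]$. Define

$$
F(z)=\Gamma(z,\dots,z),\qquad m_\theta(x)=\frac1{|S_\theta|}\sum_{j\in S_\theta}x_j.
$$

Target $J$ has regression function $f_J(x)=\Gamma(\beta x_{J_1},\dots,\beta x_{J_B})$. Its mean over $J$, given $\theta$, is $f_\theta(x)=F(\beta m_\theta(x))$.

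For $|z|<1$, expand $\Gamma$ in the orthonormal basis for independent signs of mean $z$:

$$
\Gamma(w)=\sum_{A\subseteq[B]}\hat\Gamma_z(A)\prod_{i\in A}\frac{w_i-z}{\sqrt{1-z^2}},\qquad\sum_A\hat\Gamma_z(A)^2\le1. \tag{14}
$$

Take $z=\beta m_\theta(x)$. Given $\theta$, the variables $(\beta x_{J_i}-z)/\sqrt{1-z^2}$ are independent and centered, with variance $(\beta^2-z^2)/(1-z^2)\le\beta^2$. Hence $f_J(x)$ has variance at most $\beta^2$. Writing $\|\cdot\|_X$ for the $L^2$ norm under the input law,

$$
\mathbb E\|f_J-f_\theta\|_X^2\le\beta^2. \tag{15}
$$

**Step 6: different $\theta$ give different label laws.** Lemma A.2 gives $F'(0)\ge\sqrt B/3$. By (14) and Cauchy–Schwarz, for $|z|\le1/2$,

$$
|F''(z)|=\frac2{1-z^2}\Big|\sum_{|A|=2}\hat\Gamma_z(A)\Big|\le2B.
$$

So $F'\ge\sqrt B/6$ on $[-z_0,z_0]$, where $z_0=1/(12\sqrt B)$.

Grouping the words by their $\lambda$-th symbol gives

$$
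m_\theta(X)=\frac1p\sum_{b\in\mathbb Z_p}\theta_{\lambda,b}\,\zeta_b\,\bar\xi_b,
$$

where each $\bar\xi_b$ is an average of $2^d$ of the signs $\xi$. Conditioning on $(\lambda,\xi)$ shows that $\mathbb Em_\theta^2\le1/p$ and $\mathbb Em_\theta^4\le3/p^2$. Conditioning on $(\lambda,\zeta)$ and using Jensen's inequality shows that, for $\theta\ne\theta'$,

$$
\mathbb E(m_\theta-m_{\theta'})^2\ge\frac1{4dp^2}\sum_{l,b}(\theta_{l,b}-\theta'_{l,b})^2\ge\frac1{4p}.
$$

Consider the event that $|\beta m_\theta|$ or $|\beta m_{\theta'}|$ exceeds $z_0$. Its probability is at most $2\beta^2/(pz_0^2)\le36\kappa$. By Cauchy–Schwarz, it contributes at most $\sqrt{48\cdot36\kappa}/p\le1/(8p)$ to the last expectation. Off this event the lower bound on $F'$ applies, so

$$
\|f_\theta-f_{\theta'}\|_X^2\ge\frac{B\beta^2}{36}\cdot\frac1{8p}=\frac{\sqrt B\,\beta^2}{2304}=:\gamma^2. \tag{16}
$$

**Step 7: conclusion.** Given a learner, put $\hat f(x)=\hat\mu(1\mid x)-\hat\mu(-1\mid x)$. Estimate $\theta$ by the $f_\theta$ nearest to $\hat f$. By Step 4 and (16), $\|\hat f-f_\theta\|_X\ge\gamma/2$ with probability at least $2/3$.

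By (15), $\|f_J-f_\theta\|_X>\gamma/4$ with probability at most $16\cdot2304/\sqrt B$, which is at most $1/6$ for large $L_0$. So with probability at least $1/2$, Pinsker's inequality gives

$$
\mathcal E(\hat\mu)\ge\tfrac12\|\hat f-f_J\|_X^2\ge\frac{\gamma^2}{32}\asymp\min\Big\{1,\frac{\sqrt L\log T_*}n\Big\}.
$$

This probability is an average over $J$, so some fixed target attains it.

For $q>2$, represent $+1$ by one symbol and $-1$ by an independent uniform choice among the others. Gates read all of those others as $-1$. The extra randomness carries no information, and merging label symbols cannot increase KL. All conditional probabilities are now at least $\alpha/q$, which gives the stated positivity. $\square$

### A.5 Proof of Proposition 4.3

For the upper bound in (a), take the progressive mixture over all circuits built from the source tables in step 2 of Algorithm 2. There are at most $(T+T_*)^{5L}$ of them. Apply (4), (5) and (7).

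Both lower bounds use the same argument. Suppose a sufficiently large family $\Theta$ of targets has two properties:

- its regression functions are at pairwise squared distance at least $\beta^2/2$;
- under each target, one observation has KL divergence at most $2\beta^2$ from a common law.

Take $\beta^2=\frac18\min\{1,\log|\Theta|/n\}$. The mutual information is then at most $\frac14\log|\Theta|$. As in Step 7, the inequalities of Fano and Pinsker give excess risk at least $\beta^2/16$ with probability at least $1/2$. In both constructions below, unused gates pad the circuit to size $L$.

**(a)** Let the inputs be independent fair signs. By Fact A.1(ii), we can choose $d$ with $2^d\asymp L\log L$ so that every $h:\{\pm1\}^d\to\{\pm1\}$ is computed reliably by at most $L-1$ gates. Let $Y$ be a weak copy of the computed value of $h(X_{1:d})$. Use the source of Section A.4 with this $\beta$.

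Then $h(x)f_h(x)\in[0.8\beta,\beta]$. A Varshamov–Gilbert family of truth tables has $\log|\Theta|\ge2^d/8$ and squared separation at least $(1.6\beta)^2/4$. The law of $(X,Y)$ has KL divergence at most $\beta^2$ from the law with a fair label. Both properties hold.

**(b)** Let $B=\lfloor L/2\rfloor$. Exactly one of the first $B$ inputs equals $+1$, at a uniform index $Z$. The other $M-B$ inputs are independent fair signs. For indices $J_i>B$, gate $W_i$ is a weak copy of $X_{J_i}$ if $X_i=+1$, and equals $-1$ otherwise. Compute $Y=\max_iW_i$ with $B-1$ further gates. Then $f_J(X)=\beta X_{J_Z}$.

A greedy packing gives at least $((M-B)/4)^{B/2}$ vectors $J$ at pairwise Hamming distance at least $B/2$. So $\log|\Theta|\gtrsim L\log T_*$, and the squared separation is at least $\beta^2$.

To make the laws strictly positive, flip each position independently with a small probability $\alpha'\le1/B$. By continuity, the squared separation stays above $\beta^2/2$ when $\alpha'$ is small enough. By the chain rule, the KL divergence of a trace from the same model with $\beta=0$ is at most

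$$
\beta^2\,\mathbb E\,\#\{i\le B:X_i=+1\}\le2\beta^2.
$$

The source consists of two fair signs and the two modules used. Both properties hold. $\square$

## B Related work on learning from traces

**Chain-of-thought and imitation.** Hanneke, Mehalel and Moran (2026) and Doron-Arad, Mehalel and Mossel (2026) compare trace and label supervision for one generator iterated over many steps. Foster, Block and Misra (2024) give related guarantees for imitation. These bounds depend on the complexity of the whole generator class, which for circuits grows at least linearly in $L$. Doron-Arad et al. also use majorities of weak coins in their lower bounds, and Proposition 4.3(b) is a circuit counterpart of their linear lower bound. Theorem 4.1 additionally needs hidden parents, the code (13), and an amplifier in which every gate is noisy.

**Policy search.** Starting from an observed prefix and continuing with the learner's model follows Bagnell et al. (2003) and Swamy et al. (2023). The telescoping in (8) is the performance difference lemma of Kakade and Langford (2002). Summing conditional variances follows Azar, Munos and Kappen (2013), and (11) is the usual Hedge bound (Freund and Schapire, 1997). The step added here is to use the running residual $e_Y-U_{i-1}$ as the reward. Through (9), this makes regret control the squared error of the conditional law, with only one trace per input.

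**Known diagrams.** Van Allen et al. (2008) derive asymptotic variances for Bayesian network queries. Yin and Wang (2020) analyze plug-in evaluation in tabular decision processes, and we borrow from that literature the replacement of rarely visited rows by true ones. The averaging over shifts in Section A.1 is Hoeffding's (1963) device for U-statistics.

## C Limitations

1. **Constants.** Corollary 4.2 is sharp in $L$, $M$ and $n$ for $M\ge L$. We do not claim optimal dependence on $q$, $c$ or $\epsilon$, and the numerical constants are large.
2. **Role of the source.** The square-root entry of (3) uses no source data, and Theorem 4.1 shows that source data cannot improve its order. Transport helps through the second entry, where it removes the factor $q^{c+1}$.
3. **Worst-case instances.** The hard instance has dependent inputs and a weak module whose strength depends on $n$, $L$ and $M$. A fixed library of well-separated modules can be easier.
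4. **Scope.** We assume a known order and no unobserved confounding. Our gradient guarantee concerns Algorithm 1 and does not cover JB's neural architecture.
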